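\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bbm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\limiting}[1]{\overset{\scriptscriptstyle\infty}{#1}}

\begin{document}

\title{MLPs at the EOC: Every Eigenvalue of the NTK\\ for General Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the spectrum of the Neural Tangent Kernel (NTK) matrix over $n$ data points of an infinitely wide $l$-layer Multilayer Perceptron (MLP) at the Edge Of Chaos (EOC). The activation can be any non-affine function with a Gaussian square integrable derivative. The eigenvalues are of order $l$, and we locate each of them up to an error that vanishes as $l \to \infty$. For normalized data, and for data of arbitrary norms if $\phi(s) = as + b|s|$, the bounds hold at every depth with explicit absolute constants. This sharpens and extends the main theorem of Terj\'ek and Gonz\'alez-S\'anchez, which treats $\phi(s) = as + b|s|$ with an error that grows linearly in $l$. We deduce that the condition number is asymptotically at most $1 + \frac{n}{2}$, and that it converges to $1 + \frac{\alpha}{1+\alpha} n$ with $\alpha \in (0,1]$ if and only if the mean square increment of $\phi'$ varies regularly with index $\alpha$. Every limit in $[1, 1 + \frac{n}{2}]$ occurs. We also find the depth that is necessary and sufficient to approach the limit on all separated datasets as $n$ grows. It is $l \gg \sqrt{\log n}$ for the ReLU and $l \gg \log n$ for $\tanh$.
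\end{abstract}

\section{Introduction}\label{introduction}

The NTK of \citet{Jacotetal2018} is the Gram kernel of the gradients of a neural network with respect to its parameters. For an MLP of growing width it approaches a deterministic kernel, given by a recursion over the layers. Evaluating this kernel on $n$ data points and dividing by $n$ gives a matrix $\limiting{K}$, whose eigenvalues are the rates at which gradient flow fits the data under the square loss. Lower bounds for the smallest eigenvalue in ReLU networks are due to \citet{Nguyenetal2021} and \citet{Karhadkaretal2024}, among others.

The effect of the depth $l$ depends on the initialization, with the EOC \citep{Pooleetal2016,Schoenholzetal2017,Hayouetal2019} separating an ordered phase from a chaotic one. In the latter, depth drives the condition number to $1$ \citep{Xiaoetal2020,Agarwaletal2021}. At the EOC, \citet{Xiaoetal2020} computed the limiting condition numbers $1 + \frac{n}{2}$ for smooth activations and $1 + \frac{n}{3}$ for the ReLU, and \citet{Hayouetal2022} proved for $\tanh$ and the ReLU that the kernel divided by $l$ converges at the rate $l^{-1}\log l$. More recently, \citet{StArnaudetal2025} let the depth of ReLU networks grow with $n$, and \citet{Sarmiento2026} studied the smooth and the kinked class under dropout.

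The closest work is that of \citet{TerjekGonzalez2025} on the $(a,b)$-ReLUs $\phi(s) = as + b|s|$. Let $\Delta_\phi = \frac{b^2}{a^2+b^2}$. For data of unit norm, their main theorem states that the largest eigenvalue of $\limiting{K}$ is close to $(1 + \frac{3}{n})\frac{l}{4} + (1 - \frac{1}{n})\xi$ and that the others equal
\begin{equation}\label{eq:known}
\tfrac{1}{n}\left( \tfrac{3}{4} l - \xi \right) + O\left( \Delta_\phi^{-1} n^{-1} + \Delta_\phi^{-2} l^{-1} + n^{-2} l \right),
\end{equation}
where $\xi \sim \frac{3}{8}\log l$ contains an unspecified parameter depending on the data. For a fixed dataset, the error in \eqref{eq:known} eventually exceeds $\xi$, and the error in their bound for the condition number does not tend to $0$. The $n-1$ small eigenvalues are not told apart, and their lower bound needs $l \gg \sqrt{n}$ to be informative. The extension to other activations is proposed there as future work.

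We address all of these points by comparing each pair of inputs with an orthogonal pair, which avoids expanding the cosine map at its fixed point. Proposition~\ref{prop:reference} controls the orthogonal pair by a concavity argument that works for every activation. Proposition~\ref{prop:coordinate} assigns to a pair with cosine $\rho$ the number $A(\rho)$ of layers by which it is ahead of the orthogonal pair. Proposition~\ref{prop:entries} shows that the NTK is an affine function of $A(\rho)$ up to a vanishing error, and Proposition~\ref{prop:attracted} extends this to unnormalized inputs. The resulting description of all eigenvalues is Theorem~\ref{thm:spectrum}, which Corollary~\ref{cor:relu} specializes to a sharpening of \eqref{eq:known}. From it we derive the possible limits of the condition number in Theorem~\ref{thm:limit} and the depth needed to approach them in Theorem~\ref{thm:depth}.

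Several of our tools come from earlier work. \citet{LiangTranBach2022} viewed the cosine map as the generating function of a branching process. In that language $A$ is the classical generating function of the stationary measure \citep{Kestenetal1966,AthreyaNey1972}, and the role of regular variation goes back to \citet{Slack1968,Slack1972}. At fixed depth, the singularity of the kernel at the cosine $1$ was related to its spectrum by \citet{BiettiBach2021}, and the power series of the NTK was studied by \citet{Murrayetal2023}. Bounding the smallest eigenvalue through Hadamard powers is an idea that we take from \citet{OymakSoltanolkotabi2020} and \citet{Nguyenetal2021}.

After a summary in \S~\ref{contributions}, we collect notation and standard facts in \S~\ref{preliminaries}. All results and proofs are in \S~\ref{limiting_ntk}, and \S~\ref{limitations} describes what remains open.

\subsection{Contributions}\label{contributions}
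We prove
\begin{itemize}
\item an approximation of every eigenvalue of the limiting NTK matrix with an error that vanishes with depth, assuming neither homogeneity nor smoothness of the activation,
\item for $(a,b)$-ReLUs, an expansion of the eigenvalues through the constant term and of the condition number through the term of order $l^{-1}$,
\item a necessary and sufficient condition on the activation for the condition number to converge to a given limit greater than $1$ and
\item the sharp order of the depth, in terms of $n$, at which this limit is approached.
\end{itemize}

\section{Preliminaries}\label{preliminaries}

We mostly keep the notation of \citet{TerjekGonzalez2025}. Thus $[i:j] = \{i,\dots,j\}$, $\mathbb{S}^n$ is the set of symmetric $n \times n$ matrices, $\lambda_1 \geq \dots \geq \lambda_n$ are the eigenvalues, $\kappa = \lambda_1 / \lambda_n$ is the condition number and $\Vert\cdot\Vert$ is the Euclidean or the operator norm. The identity matrix is $\Id_n$ and the vector of ones is $\one_n$. For a vector $x$, we write $x^{\otimes 2} = x x^*$, and $D_x$ is the diagonal matrix with diagonal $x$. The $r$th entrywise power of a matrix $G$ is $G^{\odot r}$. For $E \in \mathbb{S}^n$, we let $\mu_1(E) = \frac{1}{n}\langle \one_n, E \one_n\rangle$, and we let $\mu_2(E) \geq \dots \geq \mu_n(E)$ be the eigenvalues of the compression of $E$ to $\one_n^\perp$.

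We use the theorems of Weyl and Gershgorin, the Schur product theorem and Ostrowski's theorem. The last one says that $\lambda_i(D_x E D_x) = t_i \lambda_i(E)$ for some $t_i \in [\min_j x_j^2, \max_j x_j^2]$ \citep{HornJohnson2013}. We also use the quadratic residual bound \citep{Mathias1998,LiLi2005}: if the spectra of the symmetric matrices $M_1$ and $M_2$ are at distance $g > 0$, then for all $i$
\begin{equation}\label{eq:residual}
\left| \lambda_i\left( \left[\begin{smallmatrix} M_1 & B^* \\ B & M_2 \end{smallmatrix}\right] \right) - \lambda_i\left( \left[\begin{smallmatrix} M_1 & 0 \\ 0 & M_2 \end{smallmatrix}\right] \right) \right| \leq \Vert B \Vert^2 / g.
\end{equation}

A continuous $f : (0,1] \to (0,\infty)$ varies regularly with index $\alpha \geq 0$ if $f(tz)/f(z) \to t^\alpha$ as $z \to 0$ for all $t > 0$. In that case $\int_0^z f \sim z f(z)/(1+\alpha)$, and if $f$ has a monotone derivative, then $z f'(z)/f(z) \to \alpha$. Conversely, the last limit implies regular variation with index $\alpha$ \citep[Chapter~1]{Binghametal1987}. We write $f = O(g)$ if $|f| \leq C g$, and $f = \Theta(g)$ if also $g = O(f)$. Unless we say otherwise, $C$ may depend on the activation, the initialization and the dataset, but not on the depth.

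\section{Infinite Width NTK at the EOC for General Activations}\label{limiting_ntk}

We work with the following class of functions.

\begin{definition}[Activation]~\\
An activation is a locally absolutely continuous, non-affine function $\phi : \R \to \R$ such that $\phi, \phi' \in L^2(\mathcal{N}(0,t))$ for all $t > 0$.
\end{definition}

The kernel is defined by the usual recursion, with weight scale $\sigma > 0$ and bias scale $\sigma_0 \geq 0$. A bias in the first layer can be absorbed into the inputs. We take a single output, since having $m_l$ outputs only repeats each eigenvalue $m_l$ times.

\begin{definition}[Limiting NTK and its matrix]~\\
For nonzero $x_1, x_2 \in \R^{m_0}$, let $\limiting{X}_1(x_1,x_2) = \langle x_1, x_2\rangle$ and
\[
\limiting{X}_{k+1}(x_1,x_2) = \sigma_0^2 + \sigma^2\, \E\, \phi(y_1)\phi(y_2), \qquad
\limiting{X'}_{k+1}(x_1,x_2) = \sigma^2\, \E\, \phi'(y_1)\phi'(y_2),
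\]
where $[y_1,y_2] \sim \mathcal{N}(0,\Sigma_k)$ with $\Sigma_k = [\limiting{X}_k(x_i,x_j) : i,j \in [1:2]]$. Let
\[
\limiting{K}_l(x_1,x_2) = \sum_{k=1}^l \limiting{X}_k(x_1,x_2) \prod_{k'=k+1}^l \limiting{X'}_{k'}(x_1,x_2).
\]
A dataset consists of $n \geq 2$ pairwise linearly independent vectors $x_1,\dots,x_n \in \R^{m_0}$. Its limiting NTK matrix is $\limiting{K} = [\frac{1}{n}\limiting{K}_l(x_i,x_j) : i,j \in [1:n]]$.
\end{definition}

\begin{definition}[EOC initialization]~\\
For $t > 0$, let $V(t) = \sigma_0^2 + \sigma^2 \int \phi^2 d\mathcal{N}(0,t)$ and $\chi(t) = \sigma^2 \int (\phi')^2 d\mathcal{N}(0,t)$. The MLP is at the EOC if $V(q) = q$ and $\chi(q) = 1$ for some $q > 0$.
\end{definition}

From now on we assume this and fix $q$. Differentiating the Gaussian density shows that $V$ and $\chi$ are smooth. For an $(a,b)$-ReLU with $b \neq 0$, the condition means that $\sigma_0 = 0$ and $\sigma = (a^2+b^2)^{-1/2}$, and any $q$ will do.

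\begin{definition}[Stationary and attracted datasets]~\\
A dataset is stationary if $\Vert x_i\Vert^2 = q$ for all $i$, or if $\phi$ is an $(a,b)$-ReLU, in which case the norms are arbitrary. It is attracted if $|V'(q)| < 1$ and $V^{\circ k}(\Vert x_i\Vert^2) \to q$ as $k \to \infty$ for all $i$.
\end{definition}

\begin{remark}[A criterion for attraction]\label{rem:attraction}~\\
Suppose that $\sigma_0 > 0$ and $0 \leq s\phi(s)\phi'(s) \leq \phi(s)^2$ almost everywhere. The inequalities hold for $\tanh$, $\mathrm{erf}$, the ELU and $|s|^p$ with $p \in (\frac12, 1)$. Gaussian integration by parts gives $tV'(t) = \sigma^2\int s\phi(s)\phi'(s)\, d\mathcal{N}(s|0,t) \in [0,V(t))$. Hence $V$ is nondecreasing, $V(t)/t$ is strictly decreasing and $V'(q) \in [0,1)$. All orbits of $V$ then converge monotonically to $q$, so every dataset is attracted.
\end{remark}

Let $\phi_r(t)$ be the coefficients of $\phi(\sqrt{t}\,\cdot)$ in the orthonormal Hermite basis. If $y_1,y_2$ are centered and jointly Gaussian with variances $t_1,t_2$ and correlation $\rho$, then \citep[see][]{Danielyetal2016}
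\begin{equation}\label{eq:mehler}
\E\,\phi(y_1)\phi(y_2) = \sum_{r \geq 0} \phi_r(t_1)\phi_r(t_2)\rho^r, \qquad
\sqrt{t_1t_2}\;\E\,\phi'(y_1)\phi'(y_2) = \sum_{r \geq 1} r\phi_r(t_1)\phi_r(t_2)\rho^{r-1}.
\end{equation}

\begin{definition}[Cosine map and normalized NTK]~\\
For $\rho \in [-1,1]$, let $\varrho_t(\rho) = V(t)^{-1}(\sigma_0^2 + \sigma^2\sum_r \phi_r(t)^2\rho^r)$. The cosine map is $\varrho = \varrho_q$. Let $\Delta_\phi = 1 - \varrho'(0)$, $u_1(\rho) = \rho$ and
\begin{equation}\label{eq:u}
u_{k+1}(\rho) = \varrho'\left(\varrho^{\circ(k-1)}(\rho)\right) u_k(\rho) + \varrho^{\circ k}(\rho).
\end{equation}
\end{definition}

By \eqref{eq:mehler}, $\varrho'(\rho) = \sigma^2\E\,\phi'(y_1)\phi'(y_2)$ when $t_1 = t_2 = q$. So $\varrho$ is a non-affine power series with nonnegative coefficients and $\varrho(1) = \varrho'(1) = 1$. It follows that $u_k$ has nonnegative coefficients and $u_k(1) = k$. For $(a,b)$-ReLUs one has $\varrho'(\rho) = 1 - \frac{b^2}{a^2+b^2}\frac{2}{\pi}\arccos\rho$ \citep{TerjekGonzalez2025}, so our $\Delta_\phi$ extends theirs.

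Let $\tau = [\Vert x_i\Vert : i \in [1:n]]$, and let $G$ be the matrix of cosines $G_{ij} = \langle x_i,x_j\rangle/(\tau_i\tau_j)$. On a stationary dataset the variances are the same in all layers, and the definitions (with homogeneity in the case of $(a,b)$-ReLUs) give
\begin{equation}\label{eq:KU}
\limiting{K} = \tfrac{1}{n} D_\tau U D_\tau \quad\text{with}\quad U = [u_l(G_{ij}) : i,j \in [1:n]].
\end{equation}

For $z \in [0,1]$, put
\begin{equation}\label{eq:eta}
\eta(z) = 1 - \varrho'(1-z) = \tfrac{1}{2}\sigma^2\,\E\,(\phi'(y_1) - \phi'(y_2))^2, \qquad h(z) = \int_0^z \eta = \varrho(1-z) - (1-z),
\end{equation}
where $y_1,y_2$ have variance $q$ and correlation $1-z$. The function $\eta$ is continuous, concave and strictly increasing, from $\eta(0) = 0$ to $\eta(1) = \Delta_\phi \leq 1$. The next sequences describe a pair of orthogonal inputs and do not depend on the data.

\begin{definition}[Reference orbit]~\\
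For $k \geq 1$, let
\[
o_k = \varrho^{\circ(k-1)}(0), \quad z_k = 1 - o_k, \quad h_k = h(z_k) = o_{k+1} - o_k, \quad \eta_k = \eta(z_k), \quad c_k = u_k(0), \quad d_k = c_{k+1} - c_k.
\]
Thus $c_1 = 0$ and $c_{k+1} = (1-\eta_k)c_k + o_{k+1}$.
\end{definition}

\begin{proposition}[Bounds for the reference orbit]\label{prop:reference}~\\
The sequences $z_k$, $h_k$ and $\eta_k$ decrease strictly to $0$, while $c_2 > 0$ and $c_k \to \infty$. For all $k \geq 1$,
\begin{equation}\label{eq:ref1}
h_k \leq z_k\eta_k, \qquad 1 - \eta_k \leq \frac{h_{k+1}}{h_k} \leq 1 - \eta_{k+1}, \qquad \eta_{k+1} \geq \eta_k - \tfrac{1}{2}\eta_k^2,
\end{equation}
\begin{equation}\label{eq:ref2}
0 \leq d_k \leq 1, \qquad c_k \leq \eta_k^{-1} \leq \tfrac{1}{2}\left(k + \log k + 2\Delta_\phi^{-1}\right), \qquad c_k \leq \tfrac{1}{3}\left(k + \log k + 2\Delta_\phi^{-1}\right).
\end{equation}
\end{proposition}
\begin{proof}
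We have $0 < h(z) < z\eta(z) \leq z$ on $(0,1]$ and $z_{k+1} = z_k - h(z_k)$. This gives the convergence to $0$ and the first bound in \eqref{eq:ref1}. The second is the mean value theorem applied to $h_{k+1} = \varrho(o_{k+1}) - \varrho(o_k)$. For the third, let $\psi$ be the inverse function of $\eta$, which is convex. By Jensen's inequality,
\[
z_k\eta_k - h_k = \int_0^{\eta_k}\psi \geq \eta_k\,\psi(\eta_k/2),
\]
that is, $\eta(z_k - h_k/\eta_k) \geq \eta_k/2$. Since $z_{k+1} = (1-\eta_k)z_k + \eta_k(z_k - h_k/\eta_k)$, concavity yields $\eta_{k+1} \geq (1-\eta_k)\eta_k + \frac12\eta_k^2$.

Unrolling \eqref{eq:u} and separating the term of the first layer, we get
\begin{equation}\label{eq:shift}
u_{k+1}(\rho) = u_k(\varrho(\rho)) + \rho\,(\varrho^{\circ k})'(\rho).
\end{equation}
Hence $c_{k+1} = u_k(o_2) \geq c_k$ and $c_2 = o_2 > 0$. Moreover $d_k = o_{k+1} - \eta_kc_k \leq 1$. If $c_k$ were bounded, this identity would give $d_k \to 1$, a contradiction. If $c_k \leq \eta_k^{-1}$, then $c_{k+1} \leq (1-\eta_k)\eta_k^{-1} + 1 = \eta_k^{-1} \leq \eta_{k+1}^{-1}$, so this bound holds by induction.

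Finally, let $t_1 = \Delta_\phi$ and $t_{k+1} = t_k - \frac12 t_k^2$. As $t - \frac12 t^2$ increases on $[0,1]$, we have $\eta_k \geq t_k$. From $t_{k+1}^{-1} = t_k^{-1} + (2-t_k)^{-1}$ we first get $t_k \leq \frac{2}{k+1}$ and then $\frac12 \leq t_{k+1}^{-1} - t_k^{-1} \leq \frac12(1 + \frac1k)$. Thus $t_k^{-1} \leq \Delta_\phi^{-1} + \frac12(k + \log k)$. Also $c_k \leq \frac23 t_k^{-1}$ by induction, because $c_{k+1} \leq (1-t_k)c_k + 1 \leq \frac23(t_k^{-1} + \frac12)$.
\end{proof}

The constant $\frac12$ in \eqref{eq:ref1} is less than $1$, and this keeps errors from accumulating over the layers.

\begin{proposition}[Stability of the NTK recursion]\label{prop:stability}~\\
If $|s_{k_0}| \leq 2C\eta_{k_0}$ and $|s_{k+1}| \leq (1-\eta_k)|s_k| + C\eta_k^2$ for $k \geq k_0$, then $|s_k| \leq 2C\eta_k$ for $k \geq k_0$.
\end{proposition}
\begin{proof}
By induction, $|s_{k+1}| \leq 2C(\eta_k - \frac12\eta_k^2) \leq 2C\eta_{k+1}$.
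\end{proof}

We measure the separation of a pair with cosine $\rho \in (-1,1)$ by the number of layers that an orthogonal pair needs in order to reach the cosine $|\rho|$, namely
\[
T(\rho) = \min\{T \geq 1 : |\rho| \leq o_{T+1}\}.
\]
For $|t| \leq z_k$, let $g_k(t) = \varrho'(o_k + t) - \varrho'(o_k)$. This is a power series in $t$ with nonnegative coefficients, $g_k(0) = 0$ and $g_k(z_k) = \eta_k$. Therefore
\begin{equation}\label{eq:g}
|g_k(t)| \leq g_k(|t|) \leq \eta_k\frac{|t|}{z_k}, \qquad |g_k(t) - g_k'(0)t| \leq \eta_k\frac{t^2}{z_k^2}, \qquad 0 \leq g_k'(0)h_k \leq g_k(h_k) \leq \tfrac12\eta_k^2,
\end{equation}
where the last bound follows from $g_k(h_k) = \eta_k - \eta_{k+1}$ and \eqref{eq:ref1}.

The existence of the following limit is classical \citep{Kestenetal1966,AthreyaNey1972}. We need a rate of convergence that is uniform in the activation.

\begin{proposition}[Depth coordinate]\label{prop:coordinate}~\\
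Given $\rho \in (-1,1)$, let $T = T(\rho)$ and $\delta_k = \varrho^{\circ(k-1)}(\rho) - o_k$. The limit $A(\rho) = \lim_{k\to\infty}\delta_k/h_k$ exists, and for all $k \geq 1$
\[
|\delta_k| \leq \min\{Th_k, z_k\}, \qquad |A(\rho)| \leq T, \qquad |\delta_k/h_k - A(\rho)| \leq 4T^2\eta_k.
\]
Moreover, $A(0) = 0$, $A(\varrho(\rho)) = A(\rho) + 1$ and $A$ is nondecreasing on $[0,1)$.
\end{proposition}
\begin{proof}
The coefficients of $\varrho^{\circ(k-1)}$ are nonnegative, so
\[
|\delta_k| \leq \varrho^{\circ(k-1)}(|\rho|) - o_k \leq o_{k+T} - o_k \leq \min\{Th_k,z_k\}.
\]
As $\delta_{k+1} = (1-\eta_k)\delta_k + \int_0^{\delta_k} g_k$ and $g_k(o_{k+T} - o_k) = \eta_k - \eta_{k+T}$, we have
\[
|\delta_{k+1} - (1-\eta_k)\delta_k| \leq |\delta_k|(\eta_k - \eta_{k+T}).
\]
By \eqref{eq:ref1}, the same holds with $h$ in place of $\delta$. If $\eta_k \leq \frac12$, then $h_{k+1} \geq \frac12 h_k$, and so
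\[
\left|\frac{\delta_{k+1}}{h_{k+1}} - \frac{\delta_k}{h_k}\right| \leq \frac{2|\delta_k|}{h_{k+1}}(\eta_k - \eta_{k+T}) \leq 4T(\eta_k - \eta_{k+T}).
\]
Since $\sum_{j \geq k}(\eta_j - \eta_{j+T}) \leq T\eta_k$, the limit exists and the claimed rate holds when $\eta_k \leq \frac12$. When $\eta_k > \frac12$, the rate follows from $|\delta_k/h_k - A(\rho)| \leq 2T$. Replacing $\rho$ by $\varrho(\rho)$ turns $\delta_k$ into $\delta_{k+1} + h_k$, and $h_{k+1}/h_k \to 1$, which gives the functional equation. Each $\delta_k$ vanishes at $\rho = 0$ and is nondecreasing on $[0,1)$, hence the same is true of $A$.
\end{proof}

The next estimate is the main step. It separates the dependence of the NTK on the depth from its dependence on the inputs.

\begin{proposition}[The entries of the NTK are affine in the depth coordinate]\label{prop:entries}~\\
Given $\rho \in (-1,1)$ and $T = T(\rho)$, for all $k \geq 1$ we have
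\[
|u_k(\rho) - c_k| \leq T \qquad\text{and}\qquad |u_k(\rho) - c_k - d_kA(\rho)| \leq 20\,T^2\eta_k.
\]
\end{proposition}
\begin{proof}
Let $e_k = u_k(\rho) - c_k$ and $A = A(\rho)$. Applying \eqref{eq:shift} $T$ times gives $u_k(o_{T+1}) \leq c_{k+T}$. As $u_k$ has nonnegative coefficients, $|e_k| \leq u_k(|\rho|) - c_k \leq c_{k+T} - c_k \leq T$.

From \eqref{eq:u} we obtain the recursions
\begin{align}
e_{k+1} &= (1-\eta_k)e_k + g_k(\delta_k)(c_k + e_k) + \delta_{k+1}, \nonumber\\
d_{k+1} &= (1-\eta_k)d_k + g_k(h_k)(c_k + d_k) + h_{k+1}. \label{eq:d}
\end{align}
Hence $s_k = e_k - Ad_k$ satisfies
\[
s_{k+1} - (1-\eta_k)s_k = g_k(\delta_k)e_k - Ag_k(h_k)d_k + c_k\big(g_k(\delta_k) - Ag_k(h_k)\big) + (\delta_{k+1} - Ah_{k+1}).
\]
We bound the four terms using \eqref{eq:g} and Proposition~\ref{prop:coordinate}, noting that $h_k/z_k \leq \eta_k$ and $|\delta_k|/z_k \leq T\eta_k$. In absolute value, the first is at most $T^2\eta_k^2$ and the second at most $\frac12 T\eta_k^2$. Next,
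\[
|g_k(\delta_k) - Ag_k(h_k)| \leq g_k'(0)h_k\,|\delta_k/h_k - A| + T^2\eta_k^3 + T\eta_k^3 \leq 4T^2\eta_k^3,
\]
so the third is at most $4T^2\eta_k^2$, because $c_k \leq \eta_k^{-1}$. The fourth is at most $4T^2\eta_{k+1}h_{k+1} \leq 4T^2\eta_k^2$. The total is at most $10\,T^2\eta_k^2$. Since $|s_1| = |\delta_1 - Ah_1| \leq 4T^2\eta_1$, Proposition~\ref{prop:stability} applies with $C = 10\,T^2$.
\end{proof}

On an attracted dataset the variances change from layer to layer, so the cosines do not follow an orbit of $\varrho$. We show that they stay exponentially close to one.

\begin{proposition}[Entries of the NTK on attracted datasets]\label{prop:attracted}~\\
Given an attracted dataset, there exist $\bA \in \mathbb{S}^n$ with zero diagonal and $B \in \R^n$, both independent of $l$, such that
\[
\left\Vert \tfrac{n}{q}\limiting{K} - \left((l - c_l)\Id_n + c_l\one_n^{\otimes2} + d_l\bA + D_B\right)\right\Vert = O(\eta_l).
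\]
\end{proposition}
\begin{proof}
Call a sequence negligible if it is $O(\theta^k)$ for some $\theta \in (0,1)$. By \eqref{eq:ref2}, such a sequence is $O(\eta_k^2)$. Let $t_{i,k} = \limiting{X}_k(x_i,x_i) > 0$. Since $|V'(q)| < 1$, both $t_{i,k} - q$ and $\chi(t_{i,k}) - 1$ are negligible. We have
\begin{equation}\label{eq:Krec}
\limiting{K}_{k+1} = \limiting{X'}_{k+1}\limiting{K}_k + \limiting{X}_{k+1}
\end{equation}
and $|\limiting{X'}_{k+1}(x_i,x_j)|^2 \leq \chi(t_{i,k})\chi(t_{j,k})$, so $\limiting{K}_k(x_i,x_j) = O(k)$. Therefore the increments of $q^{-1}\limiting{K}_k(x_i,x_i) - k$ are negligible, and this sequence converges to some $B_i$ with a negligible error. This settles the diagonal. We now treat the entry of $x_1$ and $x_2$, writing $\rho_k = \limiting{X}_k(x_1,x_2)/\sqrt{t_{1,k}t_{2,k}}$.

\emph{Step 1: dependence on the covariance.} For $\psi \in \{\phi,\phi'\}$ and positive definite $\Sigma$, the gradient of $\Sigma \mapsto \E_{y\sim\mathcal{N}(0,\Sigma)}\psi(y_1)\psi(y_2)$ is
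\[
\tfrac12\,\E\,\psi(y_1)\psi(y_2)\left((\Sigma^{-1}y)^{\otimes2} - \Sigma^{-1}\right).
\]
Its norm is $O(\Vert\Sigma^{-1}\Vert^2)$, uniformly over $\Sigma$ with diagonal in $[q/2,2q]$. Indeed, $2|\psi(y_1)\psi(y_2)| \leq \psi(y_1)^2 + \psi(y_2)^2$, we have $\E[\Vert y\Vert^2 \mid y_i] = O(1 + y_i^2)$, and $\E\,\psi(y_i)^2(1+y_i^2) = O(\int\psi^2d\mathcal{N}(0,3q))$.

\emph{Step 2: the cosines do not degenerate exponentially fast.} By induction $|\rho_k| < 1$. Otherwise, equality in the Cauchy--Schwarz inequality would make $\phi(y_1)$ and $\phi(y_2)$ proportional for almost all $y \in \R^2$, so $\phi$ would be constant. By \eqref{eq:mehler} and the Cauchy--Schwarz inequality, $|\rho_{k+1}| \leq \max_{i \in [1:2]} \varrho_{t_{i,k}}(|\rho_k|)$. Given $\theta \in (0,1)$, use $\varrho'(1) = 1$ to choose $z \in (0,1)$ with $1 - \varrho(1-z) > \theta z$. By Step 1, this inequality persists for $\varrho_t$ with $t$ near $q$. The map $s \mapsto 1 - \varrho_t(1-s)$ is concave and nondecreasing on $[0,1]$ and vanishes at $0$, so
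\[
1 - |\rho_{k+1}| \geq \theta\min\{z, 1 - |\rho_k|\} \quad\text{for large } k.
\]
Thus $(1-|\rho_k|)^{-1} = O(\theta^{-k})$ for every $\theta \in (0,1)$. In particular, a negligible sequence stays negligible when divided by a fixed power of $1 - |\rho_k|$.

For large $k$, every matrix on the segment from $\Sigma_k$ to $q\left[\begin{smallmatrix}1&\rho_k\\ \rho_k&1\end{smallmatrix}\right]$ has smallest eigenvalue at least $\frac{q}{2}(1-|\rho_k|)$, and the length of the segment is negligible. By Step 1, $\rho_{k+1} - \varrho(\rho_k)$ and $\limiting{X'}_{k+1}(x_1,x_2) - \varrho'(\rho_k)$ are negligible.

\emph{Step 3: a nearby orbit.} As $\varrho' < 1$ on $(-1,1)$, we have $\varrho(\rho) > \rho$ on $[-1,1)$. By Step 2, $\sum_k(\varrho(\rho_k) - \rho_k) < \infty$, so $\rho_k \to 1$. Choose $\theta \in (0,1)$ with $\rho_{k+1} - \varrho(\rho_k) = O(\theta^{2k})$, and $\rho_* \in (0,1)$ with $\varrho'(\rho_*) \geq \theta$. Continue $\varrho|_{[\rho_*,1]}$ to the left along its tangent at $\rho_*$, and let $F$ be the inverse of the resulting bijection of $(-\infty,1]$. Then $F$ is $\theta^{-1}$-Lipschitz, so for large $k$ and all $j \geq 0$
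\[
|F^{\circ(j+1)}(\rho_{k+j+1}) - F^{\circ j}(\rho_{k+j})| \leq \theta^{-j-1}|\rho_{k+j+1} - \varrho(\rho_{k+j})| = O(\theta^{2k+j}).
\]
Hence $\hat\rho_k = \lim_jF^{\circ j}(\rho_{k+j})$ exists, $\hat\rho_k = F(\hat\rho_{k+1})$, and $\hat\rho_k - \rho_k$ is negligible. By Step 2 there is an $m$ such that $\hat\rho_k > \rho_*$ and $1 - \hat\rho_k \geq \frac12(1-\rho_k) > 0$ for all $k > m$. With $\hat\rho = \hat\rho_{m+1}$, we thus have $\hat\rho_{m+k} = \varrho^{\circ(k-1)}(\hat\rho)$. Since $\varrho''(\rho) \leq (1-\rho)^{-1}$ on $[0,1)$, the sequence $\varrho'(\hat\rho_k) - \varrho'(\rho_k)$ is negligible as well.

\emph{Step 4: comparison.} Let $s_k = q^{-1}\limiting{K}_{m+k}(x_1,x_2) - u_k(\hat\rho)$ and $T = T(\hat\rho)$. By \eqref{eq:u}, \eqref{eq:Krec} and the previous steps, $s_{k+1} - \varrho'(\hat\rho_{m+k})s_k$ is negligible, while $0 \leq \varrho'(\hat\rho_{m+k}) \leq 1 - \eta_{k+T}$. Proposition~\ref{prop:stability}, with the index shifted by $T$, gives $s_k = O(\eta_k)$. By Proposition~\ref{prop:entries},
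\[
q^{-1}\limiting{K}_l(x_1,x_2) = c_{l-m} + d_{l-m}A(\hat\rho) + O(\eta_{l-m}).
\]
Now \eqref{eq:d} shows that $d_{k+1} - d_k = O(\eta_k)$, and $\eta_{k+1} \geq \frac12\eta_k$. So the right-hand side equals $c_l + d_l(A(\hat\rho) - m) + O(\eta_l)$, and we take $\bA_{12} = A(\hat\rho) - m$.
\end{proof}

It remains to understand the scalars $c_l$ and $d_l$. We say that $\phi$ \emph{has index} $\alpha$ if the function $\eta$ in \eqref{eq:eta} varies regularly with index $\alpha$. By concavity, $\alpha \in [0,1]$. The equivalence of (a) and (b) below is a variant of the results of \citet{Slack1968,Slack1972} on survival probabilities, and we include its proof.

\begin{proposition}[Growth of the reference entry]\label{prop:index}~\\
For $\alpha \in (0,1]$, the following are equivalent:
\[
\text{(a) $\phi$ has index $\alpha$}, \qquad \text{(b) } k\eta_k \to 1 + \frac{1}{\alpha}, \qquad \text{(c) } \frac{c_k}{k} \to \frac{\alpha}{1+2\alpha}.
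\]
They imply that $d_k \to \frac{\alpha}{1+2\alpha}$.
\end{proposition}
\begin{proof}
By \eqref{eq:ref1}, the ratios $z_{k+1}/z_k$, $h_{k+1}/h_k$ and $\eta_{k+1}/\eta_k$ tend to $1$.

Assume (a). For some $\tilde z_k \in [z_{k+1},z_k]$ we have $\eta_{k+1}^{-1} - \eta_k^{-1} = \eta'(\tilde z_k)h_k/(\eta_k\eta_{k+1})$. Here $\eta'(\tilde z_k) \sim \alpha\eta_k/z_k$ and $h_k \sim z_k\eta_k/(1+\alpha)$. So these increments tend to $\frac{\alpha}{1+\alpha}$, which gives (b).

Assume (b). Then $kh_k \leq k\eta_kz_k \to 0$, and by \eqref{eq:ref1}
\[
\frac{kh_k - (k+1)h_{k+1}}{z_k - z_{k+1}} = (k+1)\left(1 - \frac{h_{k+1}}{h_k}\right) - 1 \to \frac1\alpha.
\]
The Stolz--Ces\`aro theorem gives $kh_k/z_k \to 1/\alpha$, hence $z_k\eta_k/h_k \to 1+\alpha$. By the monotonicity of $\eta$ and $h$ on the intervals $[z_{k+1},z_k]$, we get $zh'(z)/h(z) \to 1+\alpha$ as $z \to 0$. So $h$ varies regularly with index $1+\alpha$, and $\eta(z) \sim (1+\alpha)h(z)/z$ gives (a).

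Still assuming (b), let $P_k = \prod_{j=2}^{k-1}(1-\eta_j)^{-1}$ for $k \geq 2$. Then
\[
\frac{P_{k+1}c_{k+1} - P_kc_k}{(k+1)P_{k+1} - kP_k} = \frac{o_{k+1}}{1 + k\eta_k} \to \frac{\alpha}{1+2\alpha},
\]
and the Stolz--Ces\`aro theorem gives (c). The limit of $d_k = o_{k+1} - \eta_kc_k$ follows.

Assume (c) and call the limit $c$. Then $\sum_{j<k}\eta_jc_j = \sum_{j<k}o_{j+1} - c_k \sim (1-c)k$. For fixed positive $s \neq 1$, the average of $\eta_j$ with weights $c_j$ over the indices between $k$ and $sk$ is therefore asymptotic to $\frac{1-c}{c}\cdot\frac{2}{1+s}\cdot\frac1k$. This average is at most $\eta_k$ if $s > 1$ and at least $\eta_k$ if $s < 1$. Letting $s \to 1$ gives (b).
\end{proof}

For $(a,b)$-ReLUs we can be more precise. We use the inverse cosine distance of \citet{TerjekGonzalez2025} and their affine relation between it and the NTK, and we show that the bounded remainder in their expansion converges.

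\begin{proposition}[Reference entry for $(a,b)$-ReLUs]\label{prop:relu}~\\
If $\phi$ is an $(a,b)$-ReLU, then $\gamma_\phi = \lim_{k \to \infty}(c_k - \frac14k - \frac38\log k)$ exists and depends only on $\Delta_\phi$. With absolute implicit constants, we have $\gamma_\phi = O(\Delta_\phi^{-1})$, $T(\rho) = O(\Delta_\phi^{-1}(1-|\rho|)^{-1/2})$ and, for all $k \geq 1$,
\[
c_k = \tfrac14k + \tfrac38\log k + \gamma_\phi + O\left((\Delta_\phi^{-2} + \log k)k^{-1}\right), \qquad d_k = \tfrac14 + O(\Delta_\phi^{-1}k^{-1}).
\]
\end{proposition}
\begin{proof}
All constants in this proof are absolute. Let $\beta = \frac{4}{3\pi}\Delta_\phi$ and $w = (z/2)^{-1/2} \geq \sqrt2$ for $z \in (0,1]$. Then
\[
\eta(z) = 3\beta\arcsin(w^{-1}) = 3\beta w^{-1} + O(\beta w^{-3}), \qquad h(z)/z = 2\beta w^{-1} + O(\beta w^{-3}),
\]
with nonnegative remainders, and $h(z)/z \leq h(1) \leq \frac2\pi$. Put $v_k = \beta^{-1}(z_k/2)^{-1/2}$. Expanding $v_{k+1} = v_k(1 - h_k/z_k)^{-1/2}$, we get $v_{k+1} \geq v_k + 1$ and
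\begin{equation}\label{eq:v}
v_{k+1} = v_k + 1 + \tfrac32v_k^{-1} + O(\Delta_\phi^{-2}v_k^{-2}), \qquad \eta_k = 3v_k^{-1} + O(\Delta_\phi^{-2}v_k^{-3}).
\end{equation}
We also have $\eta_k = \Theta(v_k^{-1})$ and $z_k = O(\Delta_\phi^{-2}v_k^{-2})$. Let $\bar k = k - 1 + v_1$, where $v_1 = \sqrt2/\beta > 3$. Then $v_k \geq \bar k \geq k$, which gives the bound for $T(\rho)$. Summing \eqref{eq:v} gives $v_k - \bar k = O(\Delta_\phi^{-1} + \log k)$. Substituting this back, the increments of $v_k - k - \frac32\log\bar k$ are $O((\Delta_\phi^{-2} + \log k)\bar k^{-2})$. So this sequence has a limit $\gamma' = O(\Delta_\phi^{-1})$. Since $\log\bar k = \log k + O(\Delta_\phi^{-1}k^{-1})$, we obtain
\[
v_k = k + \tfrac32\log k + \gamma' + O\left((\Delta_\phi^{-2} + \log k)k^{-1}\right).
\]
Now let $s_k = c_k - \frac14v_k + \frac18$. By \eqref{eq:v},
\[
s_{k+1} - (1-\eta_k)s_k = o_{k+1} - \eta_k\left(\tfrac14v_k - \tfrac18\right) - \tfrac14(v_{k+1} - v_k) = O(\Delta_\phi^{-2}\eta_k^2),
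\]
and $s_1 = O(\Delta_\phi^{-1}) = O(\Delta_\phi^{-2}\eta_1)$. Proposition~\ref{prop:stability} gives $s_k = O(\Delta_\phi^{-2}k^{-1})$, which proves the expansion of $c_k$ with $\gamma_\phi = \frac14\gamma' - \frac18$. Finally, $d_k = o_{k+1} - \eta_k(\frac14v_k - \frac18 + s_k) = \frac14 + O(k^{-1} + \Delta_\phi^{-2}k^{-2})$. This implies the claim for $d_k$ when $\Delta_\phi k \geq 1$, and $d_k \in [0,1]$ implies it otherwise.
\end{proof}

The last ingredient converts estimates for the entries into estimates for individual eigenvalues.

\begin{proposition}[Perturbations of a constant matrix]\label{prop:rank_one}~\\
Given $c > 0$ and $E \in \mathbb{S}^n$, the eigenvalues of $c\one_n^{\otimes2} + E$, in descending order, differ from $nc + \mu_1(E), \mu_2(E), \dots, \mu_n(E)$ by at most $8\Vert E\Vert^2/(nc)$.
\end{proposition}
\begin{proof}
Note that $|\mu_i(E)| \leq \Vert E\Vert$. If $nc \leq 4\Vert E\Vert$, Weyl's inequality bounds the differences by $2\Vert E\Vert \leq 8\Vert E\Vert^2/(nc)$. Otherwise, split $\R^n$ into the span of $\one_n$ and $\one_n^\perp$. The first diagonal block exceeds the spectrum of the second by at least $nc - 2\Vert E\Vert \geq nc/2$, and the off-diagonal block has norm at most $\Vert E\Vert$. The claim follows from \eqref{eq:residual}.
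\end{proof}

We can now prove our main result. Its error terms of order $c_l^{-1}$ tend to $0$ for every activation by Proposition~\ref{prop:reference}, and they are of order $l^{-1}$ for every activation of positive index by Proposition~\ref{prop:index}.

\begin{theorem}[All eigenvalues of $\limiting{K}$ at the EOC]\label{thm:spectrum}~\\
Let $\phi$ be any activation, let the MLP be at the EOC and let $l \geq 2$. Given a stationary dataset, denote $\underline\tau = \min_i\tau_i$, $\overline\tau = \max_i\tau_i$, $\overline\rho = \max_{i\neq j}|G_{ij}|$, $T = T(\overline\rho)$ and $T_n = T(\overline\rho^{\,1/\log_2n})$. Define $\bA \in \mathbb{S}^n$ by $\bA_{ii} = 0$ and $\bA_{ij} = A(G_{ij})$ for $i \neq j$.
\begin{enumerate}[(i)]
\item For all $i \in [1:n]$,
\[
\left|\lambda_i\big(\limiting{K}\big) - \lambda_i\left(\tfrac1nD_\tau\left((l-c_l)\Id_n + c_l\one_n^{\otimes2} + d_l\bA\right)D_\tau\right)\right| \leq \frac{20\,\overline\tau^2T^2}{c_l}.
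\]
\item There exist $\hat\tau_i \in [\underline\tau,\overline\tau]$ and $\epsilon_i$ with $|\epsilon_i| \leq 28\,T^2/c_l$ such that
\begin{align*}
\lambda_1\big(\limiting{K}\big) &= \hat\tau_1^2\left(\frac{l + (n-1)c_l + d_l\mu_1(\bA)}{n} + \epsilon_1\right), \\
\lambda_i\big(\limiting{K}\big) &= \hat\tau_i^2\left(\frac{l - c_l + d_l\mu_i(\bA)}{n} + \epsilon_i\right) \quad\text{for } i \in [2:n].
\end{align*}
\item With the same $\hat\tau_i$,
\[
\left|\frac{n}{\hat\tau_1^2}\lambda_1\big(\limiting{K}\big) - l - (n-1)c_l\right| \leq (n-1)T, \qquad -2T_n \leq \frac{n}{\hat\tau_n^2}\lambda_n\big(\limiting{K}\big) - (l - c_l) \leq T.
\]
\end{enumerate}
Given instead an attracted dataset, let $E_l = d_l\bA + D_B$ with $\bA$ and $B$ from Proposition~\ref{prop:attracted}.
\begin{enumerate}[(i)]
\setcounter{enumi}{3}
\item The formulas in (ii) hold with $\hat\tau_i^2 = q$, with $\mu_i(E_l)$ in place of $d_l\mu_i(\bA)$ and with $\epsilon_i = O(c_l^{-1})$.
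\end{enumerate}
\end{theorem}
\begin{proof}
Let $M = (l-c_l)\Id_n + c_l\one_n^{\otimes2} + d_l\bA$. The diagonals of $U$ and $M$ agree, so Proposition~\ref{prop:entries} and Gershgorin's theorem give $\Vert U - M\Vert \leq 20\,nT^2\eta_l \leq 20\,nT^2/c_l$. Then (i) follows from \eqref{eq:KU} and Weyl's inequality.

By Ostrowski's theorem, $\lambda_i(\limiting{K}) = \hat\tau_i^2\lambda_i(U)/n$ for some $\hat\tau_i \in [\underline\tau,\overline\tau]$. Since $\Vert d_l\bA\Vert \leq nT$, Proposition~\ref{prop:rank_one} places $\lambda_i(M)$ within $8nT^2/c_l$ of the corresponding numerator in (ii). Adding $\Vert U - M\Vert$ proves (ii). The same argument proves (iv), starting from Proposition~\ref{prop:attracted} and using that $\Vert E_l\Vert = O(1)$.

We turn to (iii). By the first bound of Proposition~\ref{prop:entries}, $\Vert U - (l-c_l)\Id_n - c_l\one_n^{\otimes2}\Vert \leq (n-1)T$, which gives the claim for $\lambda_1$. Testing $U$ on the vector $[1,-1,0,\dots,0]$ gives $\lambda_n(U) \leq l - u_l(G_{12}) \leq l - c_l + T$. For the lower bound, write
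\begin{equation}\label{eq:series}
u_l(\rho) = \sum_{r\geq0}\nu_r\rho^r, \qquad U = \sum_{r\geq0}\nu_rG^{\odot r},
\end{equation}
where $\nu_r \geq 0$, $\nu_0 = c_l$ and $\sum_r\nu_r = l$. Let $s = 1/\log_2n \in (0,1]$. By the theorems of Schur and Gershgorin, for $r \geq 1$ we have
\[
\lambda_n(G^{\odot r}) \geq 1 - \min\{1, n\overline\rho^{\,r}\} \geq 1 - (n\overline\rho^{\,r})^s = 1 - 2\overline\rho^{\,sr}.
\]
Summing over $r$ and applying Proposition~\ref{prop:entries} at the cosine $\overline\rho^{\,s}$, we conclude that
\[
\lambda_n(U) \geq l - c_l - 2\left(u_l(\overline\rho^{\,s}) - c_l\right) \geq l - c_l - 2T_n. \qedhere
\]
\end{proof}

In the setting of \citet{TerjekGonzalez2025}, the theorem takes the following form.

\begin{corollary}[All eigenvalues of $\limiting{K}$ for $(a,b)$-ReLUs]\label{cor:relu}~\\
Let $\phi$ be an $(a,b)$-ReLU with $b \neq 0$. Given any dataset and any $l \geq 2$, denote
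\[
\xi = \tfrac38\log l + \gamma_\phi, \qquad \epsilon = \left(\Delta_\phi^{-2}(1-\overline\rho)^{-1} + \log l\right)l^{-1}.
\]
With absolute implicit constants and some $\hat\tau_i \in [\underline\tau,\overline\tau]$, we have
\begin{align*}
\lambda_1\big(\limiting{K}\big) &= \hat\tau_1^2\left(\left(1+\frac3n\right)\frac l4 + \left(1-\frac1n\right)\xi + \frac{\mu_1(\bA)}{4n} + O(\epsilon)\right), \\
\lambda_i\big(\limiting{K}\big) &= \hat\tau_i^2\left(\frac1n\left(\frac34l - \xi\right) + \frac{\mu_i(\bA)}{4n} + O(\epsilon)\right) \quad\text{for } i \in [2:n].
\end{align*}
For fixed $\phi$ and a fixed dataset with $\underline\tau = \overline\tau$, as $l \to \infty$ we have
\begin{equation}\label{eq:kappa_relu}
\kappa\big(\limiting{K}\big) = 1 + \frac n3 + \frac{2n}{3}\frac{\log l}{l} + \frac{16n\gamma_\phi + 3\mu_1(\bA) - (n+3)\mu_n(\bA)}{9l} + O\left(\frac{\log^2l}{l^2}\right).
\end{equation}
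\end{corollary}
\begin{proof}
By Proposition~\ref{prop:relu}, there is an absolute constant $C$ such that $c_l \geq l/8$ whenever $l \geq C\Delta_\phi^{-1}$. For such $l$, substitute Proposition~\ref{prop:relu} into Theorem~\ref{thm:spectrum}(ii), using $|\mu_i(\bA)| \leq nT$. For $l < C\Delta_\phi^{-1}$, each of $l$, $\xi$ and $T$ is $O(\epsilon)$ and $0 \leq \lambda_i(U)/n \leq l$, so the formulas hold trivially. Dividing the formula for $\lambda_1$ by the one for $\lambda_n$ gives
\[
\kappa\big(\limiting{K}\big) = \frac{n+3}{3} + \frac{4}{3l}\left((n-1)\xi + \frac{\mu_1(\bA)}{4} + \frac{n+3}{3}\left(\xi - \frac{\mu_n(\bA)}{4}\right)\right) + O\left(\frac{\log^2l}{l^2}\right),
\]
which is \eqref{eq:kappa_relu}.
\end{proof}

\begin{remark}[Comparison with \eqref{eq:known}]~\\
The error terms $n^{-2}l$ and $\Delta_\phi^{-1}n^{-1}$ are gone, $\xi$ no longer depends on the data, and the data enter the constant term of each eigenvalue through $\mu_i(\bA)$. Moreover, $1 - \overline\rho^{\,s} \geq s(1-\overline\rho)$ for $s \in (0,1]$, so $T_n = O(\Delta_\phi^{-1}\sqrt{\log n/(1-\overline\rho)})$ with an absolute constant. By Theorem~\ref{thm:spectrum}(iii), the smallest eigenvalue is thus $(1+o(1))\hat\tau_n^2\frac{3l}{4n}$ as soon as $l \gg \Delta_\phi^{-1}\sqrt{\log n/(1-\overline\rho)}$, whereas \eqref{eq:known} needs $l \gg \Delta_\phi^{-1}\sqrt n$.
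\end{remark}

\begin{remark}[Absolute value and ReLU]~\\
The leading correction in \eqref{eq:kappa_relu} is the same for all $(a,b)$-ReLUs. The choice of $(a,b)$ first appears at order $l^{-1}$, and the absolute value is not the best choice for every dataset. For $n = 2$ and $G_{12} = \rho < 0$, we have $\mu_1(\bA) = -\mu_2(\bA) = A(\rho)$. For the absolute value $\varrho$ is even, so $A(\rho) = A(|\rho|) \to \infty$ as $\rho \to -1$. For the ReLU $\varrho(\rho) \in [0,o_2]$, so $A(\rho) = A(\varrho(\rho)) - 1 \in [-1,0]$. On a nearly antipodal pair, the ReLU therefore gives the smaller condition number at all large depths.
\end{remark}

For general activations, Theorem~\ref{thm:spectrum} leads to a classification of the limits of the condition number.

\begin{theorem}[The limit of the condition number]\label{thm:limit}~\\
Let $\phi$ be any activation, let the MLP be at the EOC and fix a dataset that is either attracted, or stationary with $\underline\tau = \overline\tau$. As $l \to \infty$,
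\begin{equation}\label{eq:kappa}
\kappa\big(\limiting{K}\big) = 1 + \frac{nc_l}{l-c_l} + O(l^{-1}) \leq 1 + \frac n2 + O\left(\frac{\log l}{l}\right).
\end{equation}
For $\alpha \in (0,1]$, we have $\kappa(\limiting{K}) \to 1 + \frac{\alpha}{1+\alpha}n$ if and only if $\phi$ has index $\alpha$. Every number in $[1,1+\frac n2]$ is the limit for some activation:
\begin{enumerate}[(i)]
\item if $\phi'$ is Lipschitz, then the limit is $1 + \frac n2$;
\item if $\phi(s) = |s|^p$ with $p \in (\frac12,\frac32)$, then the EOC with $q = 1$ exists and the limit is $1 + \frac{2p-1}{2p+1}n$;
\item if $\phi(s) = \sum_{j\geq1}j^{-2}2^{-j}\sin(2^js)$, which is bounded, Lipschitz and continuously differentiable, then the EOC with $q = 1$ exists and $\kappa(\limiting{K}) = 1 + O(l^{-1/4})$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:spectrum}, $\kappa(\limiting{K}) = (l + (n-1)c_l + O(1))/(l - c_l + O(1))$. Together with the last bound in \eqref{eq:ref2}, this gives \eqref{eq:kappa}. Hence $\kappa(\limiting{K}) \to 1 + \frac{\alpha}{1+\alpha}n$ if and only if $c_l/l \to \frac{\alpha}{1+2\alpha}$, and Proposition~\ref{prop:index} gives the equivalence.

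(i) By \eqref{eq:eta}, $\eta(z) = O(z)$. By concavity, $\eta(z)/z$ then has a finite positive limit at $0$, so the index is $1$.

For the other two examples, let $Z,Z'$ be independent standard Gaussians and realize the variables in \eqref{eq:eta} as $y_{1,2} = \sqrt{1-z/2}\,Z \pm \sqrt{z/2}\,Z'$.

(ii) As $\E|Z|^{2p} = (2p-1)\E|Z|^{2p-2}$, the EOC is given by $\sigma^{-2} = p^2\E|Z|^{2p-2}$ and $\sigma_0 = |1-p|/p$. Let $t = \sqrt{z/(2-z)}$. Since $\phi'$ is positively homogeneous of degree $p-1$, the substitution $Z = ts$ gives
\[
\eta(z) = \frac{\sigma^2}{2\sqrt{2\pi}}\left(1-\frac z2\right)^{p-1}t^{2p-1}\;\E\int_\R\left(\phi'(s+Z') - \phi'(s-Z')\right)^2e^{-t^2s^2/2}\,ds.
\]
As $z \to 0$, the expectation increases to $\E|Z'|^{2p-1}\int_\R(\phi'(s+1) - \phi'(s-1))^2ds$. This is positive, and it is finite because $2p-2 > -1$ and $2p-4 < -1$. So the index is $p - \frac12$.

(iii) Take $\sigma^{-2} = \E\,\phi'(Z)^2$ and $\sigma_0^2 = 1 - \sigma^2\E\,\phi(Z)^2$, which is nonnegative by \eqref{eq:mehler} since $\phi$ is odd. We have $\phi'(s+t) - \phi'(s-t) = -2\sum_jj^{-2}\sin(2^js)\sin(2^jt)$. The density of $\sqrt{1-z/2}\,Z$ modulo $2\pi$ is bounded above and away from $0$, uniformly in $z \in (0,1]$. Parseval's identity therefore gives
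\[
\eta(z) = \Theta\Big(\sum_{j\geq1}j^{-4}\big(1 - e^{-4^jz}\big)\Big) = \Theta\left(\log^{-3}(e/z)\right).
\]
For $L_k = \log(e/z_k)$ we get $L_{k+1} - L_k = O(h_k/z_k) = O(\eta_k) = O(L_k^{-3})$, so $L_k = O(k^{1/4})$. Hence $c_l \leq \eta_l^{-1} = O(l^{3/4})$, and \eqref{eq:kappa} gives the claim.
\end{proof}

The values $1+\frac n2$ and $1+\frac n3$ of \citet{Xiaoetal2020} are the cases $\alpha = 1$ and $\alpha = \frac12$. By Remark~\ref{rem:attraction}, the activation $|s|^p$ with $p \in (\frac12,1)$ has a limit below $1+\frac n3$ on every dataset, whatever the norms of the inputs are.

Our last result lets $n$ grow. It shows that the order of the term $T_n$ in Theorem~\ref{thm:spectrum}(iii) gives the correct depth threshold.

\begin{theorem}[The depth needed for $n$ data points]\label{thm:depth}~\\
Let $\phi$ have index $\alpha \in (0,1]$ at the EOC, fix $\rho_0 \in (0,1)$ and let $l = l(n) \to \infty$ as $n \to \infty$. The following are equivalent.
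\begin{enumerate}[(i)]
\item $\kappa(\limiting{K})/n \to \frac{\alpha}{1+\alpha}$ for every sequence of datasets of size $n$, in any input dimensions, with $\Vert x_i\Vert^2 = q$ and $\overline\rho \leq \rho_0$.
\item $l\,\eta(1/\log n) \to \infty$.
\end{enumerate}
Condition (ii) reads $l \gg \sqrt{\log n}$ for $(a,b)$-ReLUs, $l \gg \log n$ if $\phi'$ is Lipschitz and $l \gg (\log n)^{p-1/2}$ for $|s|^p$ with $p \in (\frac12,\frac32)$.
\end{theorem}
\begin{proof}
Constants in this proof depend only on $\varrho$ and $\rho_0$. Let $c = \frac{\alpha}{1+2\alpha}$. Since $T \leq T(\rho_0)$, Theorem~\ref{thm:spectrum}(iii) and Proposition~\ref{prop:index} give $\lambda_1(U) \sim cnl$ for all the datasets in question. So (i) says that $\lambda_n(U) \sim (1-c)l$ for all of them. We will use that, by concavity and monotonicity,
\begin{equation}\label{eq:concave}
\eta(z) \leq \max\{1,z/z'\}\,\eta(z') \quad\text{for } z,z' \in (0,1].
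\end{equation}

Assume (ii). For $\rho \in [0,1)$ we have $o_{T(\rho)} \leq \rho$, so $\eta(1-\rho) \leq \eta_{T(\rho)} = O(1/T(\rho))$ by Proposition~\ref{prop:index}. As $1 - \overline\rho^{\,1/\log_2n} \geq (1-\rho_0)/\log_2n$, \eqref{eq:concave} gives $T_n = O(1/\eta(1/\log n)) = o(l)$. Theorem~\ref{thm:spectrum}(iii) then gives (i).

Now assume that $l\,\eta(1/\log n)$ is bounded along a subsequence, and pass to it. Let $m_0 = \lceil5\rho_0^{-2}\log n\rceil$ and draw $n$ points independently and uniformly from $\{\pm\sqrt{q/m_0}\}^{m_0}$. By Hoeffding's inequality, $\overline\rho > \rho_0$ has probability at most $n^2e^{-m_0\rho_0^2/2} < 1$, so we can fix such a dataset with $\overline\rho \leq \rho_0$. Let $R = \lfloor\varepsilon\log n\rfloor$, with the constant $\varepsilon > 0$ so small that for large $n$
\[
\binom{m_0+R}{R} \leq \left(\frac{e(m_0+R)}{R}\right)^R \leq \sqrt n.
\]
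In the notation of \eqref{eq:series}, each column of $\sum_{r\leq R}\nu_rG^{\odot r}$ lists the values on the dataset of a polynomial of degree at most $R$ in $m_0$ variables. So the null space of this matrix has dimension at least $n - \sqrt n$. The compression of $U$ to this null space has trace at most $n\sum_{r>R}\nu_r$. Since $u_l(\rho) \leq \sum_{r \leq R}\nu_r + l\rho^R$, it follows that for every $\rho \in [0,1)$
\begin{equation}\label{eq:upper}
(1 - n^{-1/2})\lambda_n(U) \leq \sum_{r>R}\nu_r \leq l - u_l(\rho) + l\rho^R.
\end{equation}
By \eqref{eq:concave}, $\eta(1/R) \leq C/l$ for some constant $C$. Fix $s \in (0,1/C)$, and take $k = \lfloor sl\rfloor$ and $\rho = o_{k+1}$, so that $A(\rho) = T(\rho) = k$. Propositions~\ref{prop:entries} and~\ref{prop:index} give
\[
u_l(\rho) \geq c_l + kd_l - 20k^2/c_l = \left(c + cs - 20s^2/c + o(1)\right)l.
\]
Proposition~\ref{prop:index} also gives $\eta(z_{k+1}) \geq 1/(sl)$ for large $l$. Then \eqref{eq:concave} forces $Rz_{k+1} \geq 1/(Cs)$, so $\rho^R \leq e^{-1/(Cs)}$. By \eqref{eq:upper},
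\[
\limsup\frac{\lambda_n(U)}{l} \leq 1 - c - cs + 20s^2/c + e^{-1/(Cs)}.
\]
For small $s$ this is less than $1-c$, so (i) fails.
\end{proof}

\section{Limitations and Future Directions}\label{limitations}

Our results concern the kernel defined by the infinite width recursion. We do not estimate the width at which a finite network resolves the constant terms of the eigenvalues, and it may be large for the rough activations of Theorem~\ref{thm:limit}. A smaller condition number also does not by itself imply better generalization. We require $q > 0$, which excludes the degenerate critical point of $\tanh$ without biases. For unnormalized data and activations other than $(a,b)$-ReLUs, we require the variances to converge to a linearly stable fixed point, and the constants are then not explicit. The datasets in the necessity part of Theorem~\ref{thm:depth} have dimension of order $\log n$, and we have not determined the threshold in lower dimensions. Finally, our method needs little more than a cosine map with nonnegative coefficients and a critical fixed point. It would be interesting to find its counterpart for convolutional networks, where a system of coupled cosines takes the place of a single one.

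\end{document}
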